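# One Prior for Every Selection Bias: Optimal Information Rates in Bayesian Nonparametric Causal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a Bayesian who ignores the propensity score can learn individualized treatment effects at the optimal rate when selection bias is severe. We show that this is possible with one fixed prior, which depends on neither the sample size, the feature distribution nor the propensity score. Up to logarithmic factors, its ordinary posterior attains the minimax Kullback-Leibler information rate at every degree of overlap. The result holds for general function classes with regular sup-norm entropy, and it adapts to unknown anisotropic smoothness and unknown relevant features. The prior is built so that a response surface can be repaired cheaply where it is wrong and left untouched elsewhere. We also show that the usual advice, to give the prior the smoothness of the truth, breaks down beyond one derivative. In dimension at least three, a prior supported on an $\alpha$-Hölder ball can be optimal at every degree of overlap if and only if $\alpha\le1$. For $\alpha>1$, every such prior has risk bounded away from zero in a regime where the optimal risk vanishes polynomially.

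## I. Introduction

Estimating the effect of a treatment on an individual requires predicting an outcome that was not observed. In observational data, treated and control subjects tend to occupy different parts of the feature space. Each response surface is therefore fitted where its own arm has plenty of data, and then used where that arm has little.

Alaa and van der Schaar [1] proposed to judge a Bayesian procedure for this problem by its *information rate*: the speed at which the predictive distribution of an individual effect approaches the true one. They argued that selection bias does not change the optimal rate, that a good prior should match the smoothness of the response surfaces, and that the choice of prior must take selection bias into account. They left open whether their empirical Bayes method adapts to unknown smoothness.

The essential difficulty appears when propensity scores approach zero or one. Suppose that the surfaces are $\alpha$-smooth in $d$ dimensions and that every subject receives each arm with probability at least $\eta$. The optimal risk is then of order $(n\eta)^{-2\alpha/(2\alpha+d)}$. General posterior contraction theory controls the error on the factual data, and gives only $\eta^{-1}n^{-2\alpha/(2\alpha+d)}$. This bound can be vacuous while the optimal risk is polynomially small. The gap arises because a posterior will accept a large error on a few subjects in return for a slightly better fit on many.

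An estimator can avoid this trade by reweighting or discarding observations. A Bayesian keeps the likelihood and can only choose the prior. In this paper, we show that this choice is enough, and that it can be made once for all selection mechanisms.

## II. Summary of the Results

In Section IV, we describe selection bias by an *overlap profile* $\Psi$. The number $\Psi(p)$ bounds the population share of any subgroup whose members in a given arm make up a share $p$ of the data.

In Section V, we construct the *patching prior*. Suppose that a surface can be described to uniform accuracy $\delta$ with $H(\delta)$ nats. We prove that, at all resolutions $\delta$ simultaneously, posterior draws err by more than $\delta$ on a share of the data that is at most about $H(\delta)/(n\delta^2)$ (Theorem 1). No assumption is made on the design.

In Section VI, we deduce that this prior attains the rate
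$$\sup_{0<\delta\le1}\ \delta^2\,\Psi\!\left(\frac{H(\delta)}{n\delta^2}\right)$$
for every $\Psi$, and that no procedure does better, up to logarithms (Theorem 2). The formula determines when selection bias has no effect on the rate. It also covers the anisotropic classes that were left aside in [1] (Corollary 1).

In Section VII, we show that priors which match the smoothness of the truth can be optimal only up to Lipschitz smoothness (Theorem 3). Beyond that, a Bayesian who knows the true Hölder ball must put prior mass outside it.

## III. Related Work

General contraction theorems [2], and their versions for Gaussian processes [3], bound the error in the norm induced by the data. Contraction in stronger norms is known for wavelet, tree and sieve priors in white noise, density estimation and regression with regular designs [4], [5], [6]. We take from Hoffmann, Rousseau and Schmidt-Hieber [5] the idea of bounding posterior mass by mapping bad parameters injectively to better ones. We also use code-length priors in the manner of Barron and Cover [7], and the Le Cam–Birgé test against a convex alternative.

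Optimal rates under covariate shift have been studied for nearest-neighbor and other local methods [8], [9], and for Lipschitz least squares [10]. Ma, Pathak and Wainwright [11] show that kernel ridge regression, which is a Gaussian posterior mean, is optimal when the truth lies in the kernel's Hilbert space and the penalty is tuned to the shift. They also show that norm-constrained least squares can be suboptimal, which is the nearest analogue of Theorem 3(b).

The closest work to Theorem 1 is that of Amortila, Cao and Krishnamurthy [12]. They replace least squares by a min-max criterion that compares two candidates only where they disagree. This yields an error-tail bound like ours, for a finite class at one resolution. Our patches use their disagreement regions. What is new here is that the unmodified likelihood and a fixed prior give such a bound at all resolutions. The rate formula is a short consequence of that bound.

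Another line of work assumes that the effect is smoother than the surfaces, or that the propensity score is smooth [13], [14]. We assume neither. For average effects, Robins and Ritov [15] showed that procedures which ignore the propensity score can fail, and propensity-dependent priors were developed in [16]. Theorem 2 shows that no such dependence is needed for the rates studied here. The proof of Theorem 3(b) correlates random signs in the design and in the outcome, a device familiar from lower bounds such as [13].

## IV. Bayesian Causal Inference under Selection Bias

### A. The Causal Model

The dataset $\mathcal D_n$ consists of $n$ independent triples $(X_i,\omega_i,Y_i^{(\omega_i)})$. The features have an arbitrary law $Q$ on a measurable space $\mathcal X$, and $\mathbb P(\omega_i=1\mid X_i=x)=\gamma(x)$. As in [1], the potential outcomes are
$$Y_i^{(\omega)}=f_\omega(X_i)+\epsilon_{i,\omega},\qquad \epsilon_{i,\omega}\sim\mathcal N(0,\sigma_\omega^2).$$
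The errors are independent of each other and of $(X_i,\omega_i)$, and their variances are known. The surfaces take values in $[-1,1]$, and the individualized effect is $T=f_1-f_0$.

We call $(Q,\gamma)$ the *design*. We write $\gamma_1=\gamma$, $\gamma_0=1-\gamma$, $\sigma^2=\sigma_0^2+\sigma_1^2$, and
$$P_\omega(B)=\int_B\gamma_\omega\,dQ .$$
A prior $\Pi$ is a distribution on pairs of surfaces. Posterior draws are denoted by $\tilde f=(\tilde f_0,\tilde f_1)$, with $\tilde T=\tilde f_1-\tilde f_0$.

**Definition 1. (Overlap Profile)** A profile is a pair $\Psi=(\Psi_0,\Psi_1)$ of concave nondecreasing functions $[0,\infty)\to[0,1]$ with $\Psi_\omega(1/4)=1$. A design *has profile* $\Psi$ if $Q(B)\le\Psi_\omega(P_\omega(B))$ for all measurable $B$ and both arms.

By concavity, $\Psi_\omega(p)\ge\min(1,4p)$, and $\Psi_\omega(Cp)\le C\Psi_\omega(p)$ for $C\ge1$. Two cases are of particular interest.

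- For $\eta\le1/4$, the profile $\min(1,p/\eta)$ says exactly that $\gamma_\omega\ge\eta$ almost surely.
- Up to constants, the profile $\min(1,Cp^{\kappa/(1+\kappa)})$ says that $Q(\gamma_\omega\le u)\lesssim u^\kappa$ for all $u$. One direction follows from $Q(B)\le Q(\gamma_\omega\le u)+P_\omega(B)/u$. For the other, take $B=\{\gamma_\omega\le u\}$.

### B. Information Rates

The predictive law of $Y^{(1)}-Y^{(0)}$ at $x$ is $q_x=\int\mathcal N(\tilde T(x),\sigma^2)\,d\Pi(\tilde f\mid\mathcal D_n)$. The expected KL risk of [1] is
$$\mathbb D_n=\mathbb E\int D_{\rm KL}\big(\mathcal N(T(x),\sigma^2)\,\big\|\,q_x\big)\,dQ(x).$$
Convexity of the divergence gives
$$\mathbb D_n\le\frac1{2\sigma^2}\,\mathbb E\int\|\tilde T-T\|_{L_2(Q)}^2\,d\Pi(\tilde f\mid\mathcal D_n).\tag{1}$$
Our upper bounds are proved for the right side of (1), so they also bound the squared error of the posterior mean.

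For a pair of classes $\mathcal F=(\mathcal F_0,\mathcal F_1)$, let $I_n(\Pi;\mathcal F,\Psi)$ be the supremum of $\mathbb D_n$ over $f_\omega\in\mathcal F_\omega$ and over designs with profile $\Psi$. The *optimal information rate* $I_n^*(\mathcal F,\Psi)$ is the infimum of the same supremum over all predictive procedures. These need not be Bayesian, and they may use the true design.

## V. The Patching Prior

### A. Dictionaries

A *dictionary* is a countable set $\mathcal G$ of measurable functions $\mathcal X\to[-1,1]$, with code lengths satisfying $\sum_g e^{-L(g)}\le1$. The complexity of $f$ at resolution $\delta$ is
$$K(f,\delta)=\min\{L(g):\|g-f\|_\infty\le\delta\}.$$
We call a nonincreasing function $H$ on $(0,1]$ *$A$-regular* if
$$H(1)\le A,\qquad H(\delta/8)\le A\,H(\delta),\qquad H(\delta)\ge\delta^{-1/A}.$$
This includes $\delta^{-r}$ and $\delta^{-r}\log(e/\delta)$ for every $r>0$, with a suitable $A$.

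One dictionary can serve countably many classes. Include a $2^{-k}$-net of the $i$th class for all $i,k\ge1$, and give its elements length $\log|\text{net}|+i+k$. If a listed class has sup-norm metric entropy at most a regular $H$, then $K(f,\delta)\lesssim H(\delta)$ on that class.

### B. Construction

Put $\varepsilon_k=8^{-k}$. A *patch* is a pair $\mu=(j,g)$, with level $j\in\{0,1,\dots\}$ and $g\in\mathcal G$. Its length is $|\mu|=L(g)+j+2$. A *word* $z$ is a finite sequence of patches, and $|z|$ is the sum of their lengths. Since $\sum_\mu e^{-|\mu|}\le1/2$,
$$\sum_z e^{-|z|}\le2.\tag{2}$$

Each word determines a surface $f_z=a_\infty$, together with *sketches* $a_0,a_1,\dots$ of that surface. For the empty word, all these functions are zero. To append $(j,g)$, form the set
$$U=\{x:|a_{j+1}(x)-g(x)|>7\varepsilon_{j+1}\}$$
and then update as follows.

- For $k\le j$, replace $a_k$ by $g$ everywhere.
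- For $j<k\le\infty$, replace $a_k$ by $g$ on $U$ and keep it unchanged elsewhere.

Let $s_k(z)$ be the suffix of $z$ that starts at its last patch of level at least $k$, or all of $z$ if there is none. Put $J_k(z)=|s_k(z)|$ and
$$\Phi(z)=8|z|+\sum_{k\ge0}4(k+1)\big(J_k(z)-e^{\sqrt k}\big)_+ .\tag{3}$$
Only finitely many terms are nonzero.

**Definition 2. (Patching Prior)** Under $\Pi^\star$, the two surfaces are independent copies of $f_z$, where $z$ has probability $\pi(z)\propto e^{-\Phi(z)}$.

**Lemma 1.** For every word $z$ and every $k$:

1. $\|a_k-f_z\|_\infty\le\varepsilon_k$.
2. The suffix $s_k(z)$ determines $a_0,\dots,a_k$ and $J_0,\dots,J_k$.
3. There is an absolute constant $C$ such that, for every patch $\mu$ of level $j$,
$$\Phi(z\mu)-\Phi(z)\le C|\mu|\log^4|z\mu|-4(j+1)\big(J_j(z)-e^{\sqrt j}\big)_+ .$$

**Proof.** For part 1, use induction on the number of patches. After $(j,g)$ is appended, all the functions equal $g$ on $U$. Off $U$, the surface and the sketches with $k>j$ are unchanged, and $|g-f_z|\le7\varepsilon_{j+1}+\varepsilon_{j+1}\le\varepsilon_k$ for $k\le j$.

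For part 2, a patch of level at least $k$ overwrites $a_0,\dots,a_k$. A patch of lower level updates these functions using only their current values. Also, $s_j(z)=s_j(s_k(z))$ for $j\le k$.

For part 3, we have $J_k(z\mu)=|\mu|$ for $k\le j$, and $J_k(z\mu)=J_k(z)+|\mu|$ for $k>j$. The old $j$th term of (3) is therefore removed. The new $j$th term, and the increase in any other term, are at most $4(k+1)|\mu|$, where $k$ is the index of the term. They are positive only if $e^{\sqrt k}<|z\mu|$. Sum over these $k$. ∎

### C. Posterior Errors at Every Resolution

**Theorem 1. (Design-free Contraction)** Suppose that $K(f_\omega,\cdot)\le H_\omega$, where $H_0$ and $H_1$ are $A$-regular. There is a constant $C$, depending only on $A,\sigma_0,\sigma_1$, with the following property. For every design and every $n\ge2$, outside a set of expected $\Pi^\star$-posterior mass at most $Cn^{-2}$,
$$\int_{\{|\tilde f_\omega-f_\omega|>\delta\}}(\tilde f_\omega-f_\omega)^2\,dP_\omega\le\frac{C\,H_\omega(\delta)\log^4n}{n}\tag{4}$$
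holds for both arms and all $\delta\in[1/n,1]$.

**Proof.** See Appendix A. ∎

The classical bound on the whole factual error has the form $\delta^2+H(\delta)/n$. Theorem 1 removes the approximation term $\delta^2$ once errors smaller than $\delta$ are disregarded. That term is the one that selection bias would otherwise magnify.

The mechanism is as follows. A draw that is wrong by more than $\delta$ on some region can be patched there, at a prior cost of about $H(\delta)$. The patch preserves whatever fine structure the draw has fitted elsewhere. A good fit elsewhere therefore cannot compensate for the error. The sum in (3) keeps the coarse sketches simple, so that the region to be patched cannot be tailored to the noise.

## VI. Optimal Information Rates

Define
$$R_n(H,\psi)=\sup_{0<\delta\le1}\delta^2\,\psi\!\left(\frac{H(\delta)}{n\delta^2}\right).$$
We say that $H$ is *sharp* for a class if the following holds for some $c_0\in(0,1]$. For each $\delta\in(0,1]$, there are an integer $V\ge c_0H(\delta)$, distinct points $x_0,\dots,x_V$ and numbers $m_0,\dots,m_V$ such that, for every $\theta\in\{\pm1\}^V$, the class contains a function with
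$$f(x_0)=m_0,\qquad f(x_k)=m_k+c_0\delta\theta_k\quad(1\le k\le V).$$

**Theorem 2. (One Prior for Every Selection Bias)** Suppose that $K(f,\cdot)\le H_\omega$ on $\mathcal F_\omega$, where $H_0$ and $H_1$ are $A$-regular. Then, for every profile $\Psi$ and every $n\ge2$,
$$I_n(\Pi^\star;\mathcal F,\Psi)\le C\log^5n\ \max_\omega R_n(H_\omega,\Psi_\omega).$$
Conversely, whenever $H_\omega$ is sharp for $\mathcal F_\omega$ in both arms,
$$I_n^*(\mathcal F,\Psi)\ge c\,\max_\omega R_n(H_\omega,\Psi_\omega).$$
The constants depend only on $A,c_0,\sigma_0,\sigma_1$. In particular, $\Psi$ may vary with $n$.

**Proof.** See Appendix B. ∎

We now specialize to $\mathcal X=[-1,1]^d$. The $C^\alpha$ norm is the maximum of the sup norms of all derivatives of order at most $\lceil\alpha\rceil-1$ and the Hölder constants, with exponent $\alpha-\lceil\alpha\rceil+1$, of those of top order.

An *anisotropic class* is specified by a nonempty set $\mathcal P$ of relevant features and smoothness levels $(\alpha_k)_{k\in\mathcal P}$. Its members depend only on the features in $\mathcal P$, and have $C^{\alpha_k}$ norm at most one on each line parallel to axis $k$. Put $r=\sum_{k\in\mathcal P}1/\alpha_k$.

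**Corollary 1. (Full Adaptation)** There is a dictionary, depending only on $d$, such that for every pair $\mathcal F$ of anisotropic classes and every profile,
$$c\,\max_\omega R_n(\delta^{-r_\omega},\Psi_\omega)\le I_n^*(\mathcal F,\Psi)\le I_n(\Pi^\star;\mathcal F,\Psi)\le C\log^6n\,\max_\omega R_n(\delta^{-r_\omega},\Psi_\omega).$$
The constants do not depend on $n$ or $\Psi$.

**Proof.** Take all polynomials with rational Chebyshev coefficients, truncated to $[-1,1]$. Encode the coordinate degrees, a common denominator and the numerators, using a prefix code that spends $O(\log(2+|m|))$ nats on an integer $m$.

By the multivariate Jackson theorem [17], a member of the class is uniformly within $C\sum_{k\in\mathcal P}N_k^{-\alpha_k}$ of a polynomial in the relevant features with coordinate degrees $N_k$. Take $N_k\asymp\delta^{-1/\alpha_k}$. There are $O(\delta^{-r})$ bounded coefficients, and it suffices to round them to accuracy of order $\delta^{1+r}$. Hence $K(f,\delta)\lesssim\delta^{-r}\log(e/\delta)$. The extra logarithm costs a factor $O(\log n)$ in $R_n$, because $R_n\ge1/n$ and resolutions below $1/n$ contribute at most $n^{-2}$.

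Disjoint smooth bumps with height $c_0\delta$ and sides of order $\delta^{1/\alpha_k}$ show that $\delta^{-r}$ is sharp. Apply Theorem 2. ∎

**Table I.** Information rates up to logarithms, with $r=r_0\vee r_1$ and $n\eta\ge1$. In the isotropic case, $r=d/(\alpha_0\wedge\alpha_1)$.

| Selection bias | Bound implied by factual contraction | Optimal rate, attained by $\Pi^\star$ |
|---|---|---|
| $\gamma_\omega\ge\eta$ | $\eta^{-1}n^{-2/(2+r)}$ | $(n\eta)^{-2/(2+r)}$ |
| $Q(\gamma_\omega\le u)\lesssim u^\kappa$ | $n^{-\frac{2}{2+r}\cdot\frac{\kappa}{1+\kappa}}$ | $n^{-2/(2+r)}\vee n^{-\kappa/(1+\kappa)}$ |

The second row gives the range in which the insensitivity to selection bias asserted in [1] holds uniformly over designs. The exponent is unchanged if and only if $\kappa\ge2/r$. For twice differentiable surfaces of 25 features, this requires only $\kappa\ge0.16$. At that value the optimal exponent is about $0.138$, whereas factual contraction gives about $0.019$.

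## VII. The Limits of Smoothness Matching

Draws from $\Pi^\star$ can be discontinuous even when the truth is smooth. We now ask whether a prior that respects the known smoothness could do as well. Let $\mathcal H^\alpha(R)$ be the ball of radius $R$ in $C^\alpha([-1,1]^d)$. Its sup-norm metric entropy is $O(\delta^{-d/\alpha})$ [18].

**Theorem 3. (Matching Works Only up to One Derivative)** Let $\mathcal F_0=\mathcal F_1=\mathcal H^\alpha(1)$.

**(a)** If $\alpha\le1$, there is a fixed prior $\Pi$ on $\mathcal F_0\times\mathcal F_1$ such that $I_n(\Pi;\mathcal F,\Psi)\le(\log n)^C I_n^*(\mathcal F,\Psi)$ for all large $n$ and all profiles.

**(b)** If $\alpha>1$, $d\ge3$ and $R\ge1$, there is $c>0$ with the following property. Suppose that
$$n\ge1/c,\qquad 0<\eta\le c\,n^{-2\alpha/(2\alpha+d-2)},\qquad\Psi_0(p)=\Psi_1(p)=\min(1,p/\eta).$$
Then every prior $\Pi$ on $\mathcal H^\alpha(R)\times\mathcal H^\alpha(R)$ satisfies $I_n(\Pi;\mathcal F,\Psi)\ge c$.

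**Proof.** See Appendices C and D. ∎

In part (b), the prior may couple the two arms arbitrarily and may be tuned to $n$, $\eta$ and $\alpha$. At the largest permitted $\eta$, the effective sample size $n\eta$ has order $n^{(d-2)/(2\alpha+d-2)}$. The risk of $\Pi^\star$ then vanishes polynomially, while no prior on the ball is uniformly consistent.

Part (b) covers uniform priors on nets in the ball, wavelet priors supported in it, and Gaussian processes or their mixtures conditioned to lie in it. The classical bound in Table I becomes vacuous at $\eta=n^{-2\alpha/(2\alpha+d)}$. These priors actually fail at the same threshold with $d$ replaced by $d-2$.

## VIII. Conclusions

A single prior, combined with the ordinary likelihood, learns individualized effects at the optimal information rate under every degree of selection bias, up to logarithms. It requires no propensity model and no tuning. Its essential property is that local errors are cheap to repair, and for smooth surfaces this requires leaving the model.

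The results have limits. Optimality is in the worst case over designs with a given profile, and need not hold for each design separately. The logarithmic factors have not been optimized. Theorem 3(b) uses discrete feature distributions, and covers neither $d\le2$ nor unconditioned Gaussian processes. Finally, we give no efficient algorithm for sampling the posterior of $\Pi^\star$.

## Appendix A: Proof of Theorem 1

Independent priors on the two arms give independent posteriors. We therefore fix one arm and write $f=f_\omega$, $P=P_\omega$ and $H=H_\omega$. The following lemma applies to any prior $\pi$ with positive masses on a countable family of uniformly bounded surfaces $f_z$.

**Lemma A1. (Replacement)** Fix a set $\mathcal S$ of indices, a measurable set $U$, a real number $D$, and bounded functions $\beta,\nu$ on $U$. Suppose that an injective map $z\mapsto z'$ on $\mathcal S$ satisfies:

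- $\pi(z)\le e^D\pi(z')$;
- $f_{z'}=f_z$ off $U$;
- $(f_z-f)\beta\ge\beta^2$ and $|f_{z'}-f|\le\nu$ on $U$.

Then, for $0<p<1$,
$$\mathbb E\,\Pi(\mathcal S\mid\mathcal D_n)\le\exp\Big\{\frac{pD}2-n\int_U(1-e^{-G})\,dP\Big\},\qquad G=\frac{p\,[(1-p)\beta^2-(1+p)\nu^2]}{4\sigma_\omega^2}.$$

**Proof.** Rescale so that $\sigma_\omega=1$. Let $I$ index the observations of this arm that fall in $U$. Condition on all features and assignments, and on the outcomes outside $I$. Identify functions with their vectors of values on $I$, and let $\xi$ be the standard normal noise vector on $I$.

Let $w_z$, for $z\in\mathcal S$, be probabilities proportional to $\pi(z)$ times the likelihood of $f_z$ outside $I$. They do not depend on $\xi$. Put $u_z=f_z-f$, $v_z=f_{z'}-f$ and
$$W(u)=\sum_{z\in\mathcal S}w_z\,e^{\langle u_z,\xi\rangle-|u_z|^2/2}.$$
Keeping only the indices $z'$ in the denominator of Bayes' formula gives $\Pi(\mathcal S\mid\mathcal D_n)\le e^DW(u)/W(v)$.

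Hölder's inequality and $\langle u_z,\beta\rangle\ge|\beta|^2$ give
$$\mathbb E\,W(u)^p\le\big(\mathbb E\,W(u)e^{-(1-p)\langle\beta,\xi\rangle}\big)^p\big(\mathbb E\,e^{p\langle\beta,\xi\rangle}\big)^{1-p}\le e^{-p(1-p)|\beta|^2/2}.$$
Convexity of $x^{-p}$ gives $\mathbb E\,W(v)^{-p}\le e^{p(1+p)|\nu|^2/2}$.

A probability is at most its $(p/2)$th power. By Cauchy–Schwarz, the conditional expectation of $\Pi(\mathcal S\mid\mathcal D_n)$ is therefore at most $\exp\{pD/2-\sum_{i\in I}G(X_i)\}$. Averaging over features and assignments gives $e^{pD/2}\big(1-\int_U(1-e^{-G})\,dP\big)^n$, which implies the claim. ∎

We use the lemma with $p=1/2$. Set $m=\lceil\log n\rceil+3$ and $H_j=H(\varepsilon_{j+1})$.

*Step 1: words are not too long.* Take $\mathcal S=\{z\}$, let $z'$ be the empty word, and take $U=\mathcal X$, $\beta=0$, $\nu=1$ and $D=-8|z|$. Then
$$\mathbb E\,\Pi^\star(\{z\}\mid\mathcal D_n)\le e^{-2|z|+C_0n}.$$
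By (2), the complement of $\mathcal Z=\{z:|z|\le C_0n+3\log n\}$ has expected posterior mass at most $2n^{-3}$.

*Step 2: patching at one level.* Fix $j<m$. Choose $g$ with $\|g-f\|_\infty\le\varepsilon_{j+1}$ and $L(g)\le H_j$, and let $\mu=(j,g)$. Regularity gives $j+2+e^{\sqrt j}\lesssim H_j\le n^C$. Put
$$E_j(z)=(j+1)\big(J_j(z)-e^{\sqrt j}\big)_+ .$$
By Lemma 1, every $z\in\mathcal Z$ satisfies
$$\tfrac14\big(\Phi(z\mu)-\Phi(z)\big)\le C_1H_j\log^4n-E_j(z).$$

For a word $s$, let $\mathcal Z_s=\{z\in\mathcal Z:s_{j+1}(z)=s\}$. By Lemma 1, the words in $\mathcal Z_s$ share the value of $E_j$ and the sketch $a_{j+1}$. They therefore also share
$$U_j=\{|a_{j+1}-g|>7\varepsilon_{j+1}\},\qquad b=a_{j+1}-f,\qquad S_j=\int_{U_j}b^2\,dP.$$
On $U_j$ we have $|b|>6\varepsilon_{j+1}$. Hence both $|f_z-a_{j+1}|$ and $|g-f|$ are at most $|b|/6$ there.

Apply Lemma A1 with $z'=z\mu$, $\beta=5b/6$ and $\nu=|b|/6$. Then $G=11b^2/(288\sigma_\omega^2)$. Since $|b|\le2$, we have $1-e^{-G}\ge cb^2$, and so
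$$\mathbb E\,\Pi^\star(\mathcal Z_s\mid\mathcal D_n)\le\exp\{C_1H_j\log^4n-E_j-cnS_j\}.$$

Sum this over the words $s$ for which the exponent is below $-|s|-3\log n$. By (2), the sum is at most $2n^{-3}$. Recall that $|s|=J_{j+1}(z)$ on $\mathcal Z_s$. Thus, outside a set of expected posterior mass at most $2(m+1)n^{-3}$, we have $z\in\mathcal Z$ and
$$E_j+cnS_j\le CH_j\log^4n+J_{j+1}\qquad\text{for all }j<m.\tag{5}$$

*Step 3: the sketches are simple.* Inequality (5) implies
$$J_j\le CH_j\log^4n+\frac{J_{j+1}}{j+1}.$$
Iterate this, using $H_{k+i}\le A^iH_k$, $J_m\le|z|\lesssim n$ and $1/i!\le e^8\,8^{-i}$. For $k\le m$, we obtain
$$J_k\le CH_k\log^4n\sum_{i\ge0}\frac{A^i}{i!}+\frac{J_m}{(m-k)!}\lesssim H_k\log^4n+\frac{n\,\varepsilon_m}{\varepsilon_k}.\tag{6}$$

*Step 4: conclusion.* Given $\delta\in[1/n,1]$, choose $j$ with $9\varepsilon_{j+1}\le\delta<72\varepsilon_{j+1}$. Since $\varepsilon_m\le1/(512n^2)$, we have $j+1<m$ and $n\varepsilon_m/\varepsilon_{j+1}\le1$. Also, $H_j\le H_{j+1}\le A^4H(\delta)$. Substituting (6) with $k=j+1$ into (5) gives $nS_j\lesssim H(\delta)\log^4n$.

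Off $U_j$, we have $|f_z-f|\le9\varepsilon_{j+1}\le\delta$. On $U_j$, we have $|f_z-f|\le7|b|/6$. The left side of (4) is therefore at most $2S_j$. ∎

## Appendix B: Proof of Theorem 2

*Upper bound.* Write $\Delta=\tilde f_\omega-f_\omega$. When (4) holds,
$$P_\omega(|\Delta|>\delta)\le C\log^4n\,\frac{H_\omega(\delta)}{n\delta^2}.\tag{7}$$
Definition 1 and concavity then give
$$\delta^2\,Q(|\Delta|>\delta)\lesssim R_n(H_\omega,\Psi_\omega)\log^4n.$$
Since $|\Delta|\le2$, summing over dyadic $\delta\in[1/n,1]$ yields
$$\|\Delta\|_{L_2(Q)}^2\le\frac4{n^2}+\sum_\delta4\delta^2\,Q(|\Delta|>\delta)\lesssim\frac1{n^2}+R_n(H_\omega,\Psi_\omega)\log^5n .$$
The exceptional set contributes $O(n^{-2})$, and $R_n\ge\Psi_\omega(1/n)\ge1/n$. Add the two arms and use (1).

*Lower bound.* We use Assouad's method. Fix an arm $\omega$, a resolution $\delta$, and any admissible surface in the other arm. Take the points $x_0,\dots,x_V$ and the functions given by sharpness. Put
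$$p=\min\Big(\frac14,\frac{H_\omega(\delta)}{n\delta^2}\Big),\qquad v=\frac{\Psi_\omega(p)}2 .$$
Let $Q$ give mass $v/V$ to each of $x_1,\dots,x_V$, and set $\gamma_\omega=p/v\le1/2$ at these points. Give the remaining mass to $x_0$, and set $\gamma_\omega(x_0)=1/2$.

This design has profile $\Psi$:

- A set $B$ containing $x_0$ has $P_\omega(B)\ge1/4$.
- Any other set has $Q(B)=\lambda v$ and $P_\omega(B)=\lambda p$ for some $\lambda\in[0,1]$, and $\lambda v\le\Psi_\omega(\lambda p)$.
- The other arm has assignment probability at least $1/2$ everywhere.

Changing one sign $\theta_k$ changes the law of the data by a KL divergence of
$$\frac{np}{V}\cdot\frac{(2c_0\delta)^2}{2\sigma_\omega^2}\le\frac2{\sigma_\omega^2}.$$
By the Bretagnolle–Huber inequality, the minimum of the two data densities integrates to at least $\frac12e^{-2/\sigma_\omega^2}$.

The two laws $N_+,N_-$ of the individual effect at $x_k$ are normal, with means $2c_0\delta$ apart. For every law $q$, Pinsker's inequality and the triangle inequality give
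$$D_{\rm KL}(N_+\|q)+D_{\rm KL}(N_-\|q)\ge\mathrm{TV}(N_+,N_-)^2\gtrsim\delta^2 .$$
Average over $\theta$ and sum over $k$ with weights $v/V$. The risk is at least a constant times $v\delta^2=\frac12\delta^2\Psi_\omega\big(H_\omega(\delta)/(n\delta^2)\big)$. Take the supremum over $\delta$ and $\omega$. ∎

## Appendix C: Proof of Theorem 3(a)

For $k\ge1$, let $\mathcal G_k\subset\mathcal H^\alpha(1)$ be a $2^{-k}$-net with $\log|\mathcal G_k|\lesssim2^{kd/\alpha}$. A *clip* $(k,g,l)$, with $g\in\mathcal G_k$ and $l\ge1$, has length $\log|\mathcal G_k|+k+l$. It replaces a surface $h$ by
$$\operatorname{median}(g-\tau_l,\ h,\ g+\tau_l),\qquad\tau_l=100\,l\,2^{-k}.$$
The result lies between $h$ and $g$, and medians preserve Hölder constants when $\alpha\le1$. Clips therefore map $\mathcal H^\alpha(1)$ into itself.

A word of clips acts on the zero function. Give it probability proportional to $e^{-|z|}$, independently in the two arms. These weights are summable because $\sum_{k,l\ge1}e^{-k-l}<1/2$.

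Fix an arm. Let $l_*=\lceil\log_2n\rceil+1$ and $\varepsilon=2^{-k}\le1/(100l_*)$. For large $n$, we have $\lambda:=\varepsilon^2/\sigma_\omega^2\le1/46$. Choose $g\in\mathcal G_k$ within $\varepsilon$ of $f$. Partition the words into cells indexed by $a\in\mathcal G_k$, so that $\|f_z-a\|_\infty\le\varepsilon$ in cell $a$. For one cell, put
$$b=a-f,\qquad U_l=\{|b|>\tau_l-2\varepsilon\}.$$

Suppose that $P(U_{l_*})\ge1/n$. Then some $l<l_*$ has $P(U_l)\le2P(U_{l+1})$, since otherwise $P(U_1)>1$. Append the clip $(k,g,l)$ to each word in the cell. This changes nothing off $U_l$. Lemma A1 applies with $D$ equal to the length of the clip and
$$U=U_l,\qquad\beta=b-\varepsilon\operatorname{sign}b,\qquad\nu=\tau_l+\varepsilon,\qquad p=\varepsilon/\tau_l\le0.01 .$$

On $U_l$ we have $|\beta|\ge(1-3p)\tau_l$, and $(1-p)(1-3p)^2-(1+p)^3\ge-11p$. Hence $G\ge-3\lambda$ there. On $U_{l+1}$ we have $|\beta|\ge(1+97p)\tau_l$, and $(1-p)(1+97p)^2-(1+p)^3\ge187p$. Hence $G\ge46\lambda$ there. It follows that
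$$\int_{U_l}(1-e^{-G})\,dP\ge23\lambda P(U_{l+1})-6\lambda P(U_l\setminus U_{l+1})\ge17\lambda P(U_{l_*}).$$

Both $D$ and the logarithm of the number of cells are $O(\varepsilon^{-d/\alpha}+\log n)$. A union bound over cells shows that, outside a set of expected posterior mass at most $n^{-3}$,
$$P\big(|f_z-f|>100\,l_*\varepsilon\big)\le P(U_{l_*})\lesssim\frac{\varepsilon^{-d/\alpha}+\log n}{n\varepsilon^2}.$$
For each dyadic $\delta\in[1/n,1]$, use the largest dyadic $\varepsilon\le\delta/(100l_*)$. This gives (7) with $H(\delta)=\delta^{-d/\alpha}$ and a different power of $\log n$. This $H$ is sharp by the bump construction of Corollary 1, so Appendix B completes the proof. ∎

## Appendix D: Proof of Theorem 3(b)

We place half of the data on a slightly wrinkled hyperplane. The truth has matching wrinkles, which make its slope across the hyperplane appear reversed. A prior on the ball cannot learn the wrinkles, and its draws must carry the apparent slope away from the hyperplane.

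Let $\rho^2=I_n(\Pi;\mathcal F,\Psi)$. Densities $q,q'$ with bounded second moments satisfy
$$\Big(\int y\,(q-q')\Big)^2\le\int y^2(\sqrt q+\sqrt{q'})^2\int(\sqrt q-\sqrt{q'})^2\lesssim D_{\rm KL}(q\|q').$$
Since the prior is bounded, the posterior mean of $\tilde T$ has expected squared $L_2(Q)$ error $O(\rho^2)$ in every admissible problem.

Let $\varepsilon,h\in(0,1)$ be small constants, to be chosen last. Implicit constants below depend only on $\alpha,d,R,\sigma_0,\sigma_1$, and $n$ is large in terms of these and of $\varepsilon,h$.

*Step 1: designs and truths.* Write $x=(y,u)$ with $u\in[-1,1]$. Put
$$\ell=(\varepsilon/n)^{1/(2\alpha+d-2)},\qquad t=\ell^\alpha,\qquad q=\lceil\alpha\rceil,\qquad w_k=(-1)^k\binom qk .$$
In the grid $\ell\mathbb Z^{d-1}\cap[-1,1]^{d-1}$, choose $M\asymp\ell^{1-d}$ disjoint runs $y_{j0},\dots,y_{jq}$ of consecutive points along the first axis. The weights $w_k$ annihilate polynomials of degree below $q$. By Taylor's theorem,
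$$\Big|\sum_kw_k\,\psi(y_{jk})\Big|\lesssim\ell^s\|\psi\|_{C^s}\qquad\text{for }s\in\{\alpha-1,\alpha\}.\tag{8}$$

Draw independent uniform signs $\theta_1,\dots,\theta_M$. The design has two parts.

- Mass $1/2$ is spread uniformly over the *sheet* points $x_{jk}=(y_{jk},\theta_jw_kt)$, where $\gamma=\sigma_1^2/\sigma^2$.
- Mass $1/2$ is spread uniformly over the *layer* points $(y_{jk},\pm h)$, where $\gamma=\eta$.

For large $n$, this design has profile $\Psi$. In each arm, all sheet points have the same expected count, which is of order
$$B=n/M\asymp\varepsilon\,\ell^{1-2\alpha}.$$

Let $\varphi$ be smooth, equal to one on the ball of radius $1/4$, and zero outside the ball of radius $1/3$. Put
$$\zeta(x)=t\sum_{j,k}\theta_jw_k\,\varphi\big((x-(y_{jk},0))/\ell\big).$$
Then $\|\zeta\|_{C^\alpha}\lesssim1$. Since $t=o(\ell)$, we have $\zeta=u$ on the sheet, while $\zeta=0$ on the layers. For a small constant $\kappa_0>0$, both truths
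$$f^\pm=(f_0^\pm,f_1^\pm)=\pm\kappa_0\,(\zeta,\ u-2\zeta)$$
belong to $\mathcal F_0\times\mathcal F_1$. On the sheet $f^+=\kappa_0(u,-u)$, and on the layers $f^+=\kappa_0(0,u)$.

Let $Z$ record, for each observation, the label of its design point, its arm and its noise. Then $Z$ is independent of $\theta$. We generate the data under both truths from the same $(\theta,Z)$, and write $\langle\cdot\rangle_\pm$ for the two posterior expectations.

*Step 2: the two posteriors are ordered.* Define
$$F(\tilde f)=\sum_i f^+_{\omega_i}(X_i)\,\tilde f_{\omega_i}(X_i)/\sigma_{\omega_i}^2 .$$
The posterior under $f^+$ is the posterior under $f^-$ reweighted by $e^{2F}$. Therefore
$$\langle F\rangle_+\ge\langle F\rangle_-.\tag{9}$$

On the layers, only treated subjects contribute to $F$. The expected supremum of their contribution is $O(n\eta)$. Given $\theta$, the sheet contribution has mean
$$\bar F(\tilde f)=-\frac{n\kappa_0}{2\sigma^2}\operatorname*{avg}_{j,k}\ \theta_jw_kt\,\tilde T(x_{jk}).$$
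Its summands are $t$ times functions in a bounded class with sup-norm entropy $O(\delta^{-d/\alpha})$. For such a class, symmetrization and Dudley's entropy bound [18] show that the expected uniform deviation of the sample mean is $O\big((n^{-1/2}+n^{-\alpha/d})\log n\big)$. This is $o(t)$ because $d>2$ and $\alpha>1$. Hence
$$\mathbb E\sup_{\tilde f}|F-\bar F|\le Cn\eta+o(nt^2).\tag{10}$$

Let $\alpha'=\min(\alpha-1,1)$. Taylor expansion in $u$ gives, uniformly over the support of the prior,
$$\bar F=-\frac{n\kappa_0t^2}{2\sigma^2}\Big[\frac1M\sum_j\theta_je_j+\Lambda+O(h^{\alpha'})\Big],\tag{11}$$
where
$$e_j=\frac1{(q+1)t}\sum_kw_k\tilde T(y_{jk},0),\qquad\Lambda=\operatorname*{avg}_{j,k}\ w_k^2\,\frac{\tilde T(y_{jk},h)-\tilde T(y_{jk},-h)}{2h}.$$
The functionals $e_j$ do not involve $\theta$, and (8) gives $|e_j|\lesssim1$.

The functional $\Lambda$ is linear and uses only layer values. At the truth it equals $\pm\kappa_0\bar w$, where $\bar w=\operatorname{avg}_kw_k^2\ge1$. Our bound on the posterior mean therefore gives
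$$\mathbb E\langle\Lambda\rangle_\pm=\pm\kappa_0\bar w+O(\rho/h).\tag{12}$$

*Step 3: the posterior does not learn the signs.* Fix one of the two truths. Form a reference dataset by moving each sheet observation to $(y_{jk},0)$ and replacing its outcome by its noise. The resulting posterior $\Pi^\circ$ depends on $Z$ but not on $\theta$.

Consider a sheet point $x=(y,u)$ and an arm $\omega$. Let $N$ be the number of observations there and $\Xi$ the sum of their noises. Write $g=\tilde f_\omega$, and write the true mean as $c_\omega u$, where $|c_\omega|=\kappa_0$. Up to terms free of $\tilde f$, the actual and reference log-likelihoods of these observations differ by
$$\sigma_\omega^{-2}\big\{\Xi\,[g(x)-g(y,0)]+N\,\chi\big\},\qquad\chi=c_\omega u\,g(x)-\tfrac12\big[g(x)^2-g(y,0)^2\big].$$
Both $g(x)-g(y,0)$ and $\chi$ are $O(t)$. Moreover,
$$\chi=u\,\psi(y)+O(t^{1+\alpha'}),\qquad\psi(y)=\big(c_\omega-\partial_ug(y,0)\big)\,g(y,0),\qquad\|\psi\|_{C^{\alpha-1}}\lesssim1 .$$
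By (8) and $t^{\alpha'}\le\ell^{\alpha-1}$, the sum of $\chi$ over one run is $O(t\ell^{\alpha-1})$.

Split each count into its mean and its deviation. Uniformly in $\tilde f$ and $\theta$, the total log-likelihood difference is bounded in absolute value by
$$\Gamma(Z)=Ct\sum_{j,k,\omega}\big(|\Xi_{jk\omega}|+|N_{jk\omega}-\mathbb EN_{jk\omega}|\big)+CMBt\,\ell^{\alpha-1}.$$
Its expectation satisfies
$$\mathbb E\,\Gamma\lesssim M\big(t\sqrt B+Bt\ell^{\alpha-1}\big)\lesssim M\big(\sqrt{\varepsilon\ell}+\varepsilon\big)\lesssim\varepsilon M .$$

The actual posterior has density at most $e^{2\Gamma}$ with respect to $\Pi^\circ$. For real $\lambda$, Jensen's inequality and $\cosh s\le e^{s^2/2}$ give
$$\lambda\,\mathbb E_\theta\Big\langle\sum_j\theta_je_j\Big\rangle_\pm\le2\Gamma+\log\int\mathbb E_\theta\,e^{\lambda\sum_j\theta_je_j}\,d\Pi^\circ\le2\Gamma+C\lambda^2M .$$
Take $\lambda=\sqrt\varepsilon$ and $\lambda=-\sqrt\varepsilon$, and average over $Z$. This yields
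$$\Big|\mathbb E\Big\langle\frac1M\sum_j\theta_je_j\Big\rangle_\pm\Big|\lesssim\sqrt\varepsilon.\tag{13}$$

*Step 4: conclusion.* Combining (9)–(13) and dividing by $nt^2$ gives
$$\frac{\kappa_0^2\bar w}{\sigma^2}\le C\Big(\sqrt\varepsilon+h^{\alpha'}+\frac\rho h+\frac\eta{t^2}\Big)+o(1).$$
Fix $\varepsilon$ and $h$ so that the first two terms on the right contribute less than a quarter of the left side. We have $t^2=(\varepsilon/n)^{2\alpha/(2\alpha+d-2)}$. For sufficiently small $c$, the hypotheses on $n$ and $\eta$ make the last two terms contribute less than another quarter. Hence $\rho$ is bounded below by a positive constant that does not depend on $\Pi$, $n$ or $\eta$. Decreasing $c$ if necessary completes the proof. ∎
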